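# On the Convergence of Single-Timescale Differential Q-Learning: Vanishing Exploration Replaces Local Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Q-learning is a basic control algorithm in average-reward reinforcement learning (RL). Its published convergence proofs index the learning rate by visit counts (a local clock). Implementations index it by time (a global clock) and explore $\epsilon$-greedily. Antrobius and Zhang (2026) showed that a global clock can destabilize differential temporal difference (TD) learning, and left control open.

We analyze the implemented algorithm, with the reward rate learned on the same timescale as the action values, at an **arbitrary fixed ratio $\eta>0$**. We prove that it converges almost surely to the optimal solution whenever the exploration rate decays slowly to zero or is a sufficiently small constant. This holds in every communicating Markov decision process (MDP) whose optimal policies are unichain, and hence for almost every reward function. Conversely, for every $\eta$ and every positive limiting exploration rate, we construct such an MDP on which convergence fails. Thus, whatever the value of $\eta$, the algorithm converges on this entire class if and only if exploration vanishes.

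## 1 Introduction

In discounted RL, the theory of tabular Q-learning covers the algorithm that people run. The learning rate may depend only on time, and the agent may act greedily in the limit (Tsitsiklis, 1994; Singh et al., 2000).

The average-reward theory is more restrictive. The convergence theorems for RVI Q-learning and differential Q-learning use local clocks, and they require every state-action pair to receive a positive fraction of the updates (Abounadi et al., 2001; Wan et al., 2021, 2024; Yu et al., 2025). The first requirement excludes the usual learning rates. The second excludes an agent that eventually behaves optimally.

Recent work asks whether the local clock can be removed for policy evaluation. The answer depends on the ratio $\eta$ between the learning rates of the reward-rate estimate and the value estimates. Blaser et al. (2026) prove that off-policy differential TD converges with a global clock when $\eta$ is small. Antrobius and Zhang (2026) show that it can be unstable otherwise. They pose the corresponding question for differential Q-learning, which is nonlinear and whose behavior policy changes as it learns.

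One might expect control to need a small or decaying $\eta$ as well. We show that it does not.

1. For every $\eta>0$, $\epsilon$-greedy differential Q-learning with a global clock converges almost surely if its limiting exploration rate is small enough (Theorem 4.1). A single decaying schedule works for all $\eta$ and all MDPs in our class. The algorithm uses no counters, projections or second timescale.
2. No positive limiting exploration rate works for the whole class, whatever $\eta$ is (Example 5.1).
3. The instability at infinity found for differential TD cannot occur in control, under any stationary fully exploring behavior policy (Theorem 3.1).

The global clock is an asset in our proofs. It gives consecutive transitions nearly equal weights, so value differences telescope along the trajectory.

## 2 Background

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition function $p$ and reward function $r$. We use the following notation.

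- $\mathcal K\doteq\mathcal S\times\mathcal A$, $n\doteq|\mathcal S|$ and $N\doteq|\mathcal K|$.
- $p_{\min}$ is the smallest positive transition probability.
- $(Pf)(k)\doteq\sum_{s'}p(s'|k)f(s')$ for $k\in\mathcal K$.
- $e$ is the all-one vector, $\|\cdot\|$ is the maximum norm, and $\operatorname{sp}(x)\doteq\max x-\min x$.

The MDP is *communicating* if every state can be reached from every other under some policy. The optimal average reward $J^*$ is then independent of the initial state, and the equation

$$Q^*=r-J^*e+PV^*,\qquad V^*(s)\doteq\max_aQ^*(s,a) \tag{1}$$

has a solution (Puterman, 1994, Chapters 8–9).

**Assumption 2.1.** The MDP is communicating, and every deterministic stationary policy that attains $J^*$ from all states has exactly one recurrent class.

This covers all communicating unichain MDPs. For any communicating $p$, it also holds for Lebesgue-almost every $r$. Indeed, equality of the average rewards of two disjoint recurrent classes is a nontrivial linear equation in $r$, and there are finitely many such equations.

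Let $\Delta(s,a)\doteq V^*(s)-Q^*(s,a)\ge0$. A pair is *tight* if its gap $\Delta$ is zero. A deterministic policy is tight if it uses only tight pairs, and every tight policy is optimal. A *core* is the set of pairs that a tight policy uses on one of its recurrent classes. Under Assumption 2.1, **any two cores share a state**, since otherwise one tight policy could use both.

The assumption also makes $Q^*$ unique up to a constant. The difference of two solutions $V^*$ is minimal on the recurrent class of a tight policy for one of them, and maximal on that of a tight policy for the other. These two classes intersect.

Differential Q-learning (Wan et al., 2021) with a global clock is defined as follows. Write $k_t\doteq(S_t,A_t)$ and $V_t(s)\doteq\max_aQ_t(s,a)$. Then

$$\begin{aligned}
\delta_t&=r(k_t)-\hat J_t+V_t(S_{t+1})-Q_t(k_t),\\
Q_{t+1}(k)&=Q_t(k)+\alpha_t\mathbb I\{k_t=k\}\delta_t,\\
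\hat J_{t+1}&=\hat J_t+\eta\alpha_t\delta_t .
\end{aligned}\tag{2}$$

Let $G_t$ be a greedy pair at $S_t$, with ties broken arbitrarily. With probability $1-\epsilon_t$ the agent takes $k_t=G_t$. Otherwise it takes a uniformly random action. Let $\mathcal F_t$ be the history up to and including $S_t$ and $G_t$.

**Assumption 2.2.** The sequences $\alpha_t,\epsilon_t\in(0,1]$ are deterministic and nonincreasing, with

$$\sum_t\alpha_t\epsilon_t^{\,n}=\infty,\qquad \sum_t(\alpha_t/\epsilon_t)^2<\infty,\qquad \epsilon_t-\epsilon_{t+1}=o(\alpha_t\epsilon_t).$$

Write $\epsilon_\infty\doteq\lim_t\epsilon_t$. For constant $\epsilon_t$, these are the Robbins–Monro conditions. The schedule $\alpha_t=(t+1)^{-a}$, $\epsilon_t=1/\log(t+3)$, with $a\in(1/2,1)$, satisfies them for every $n$.

The quantity $\hat J_t-\eta e^\top Q_t$ is constant in time. From now on, $Q^*$ is the solution of (1) for which $J^*-\eta e^\top Q^*$ equals this constant. Adding a constant to $Q_0$ shifts every $Q_t$ and changes nothing else. We may therefore assume $\hat J_t=\eta e^\top Q_t$.

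Finally, let $\bar h$ be $2$ plus twice the largest finite expected hitting time, over all target sets, initial states and deterministic stationary policies.

## 3 How Is Differential Q-Learning Different from Differential TD?

Let $g_t\doteq V_t(S_t)-Q_t(k_t)\ge0$. Then

$$\delta_t=r(k_t)+g_t-\hat J_t+\big[V_t(S_{t+1})-V_t(S_t)\big]. \tag{3}$$

With a global clock, the bracket telescopes. So **$\hat J_t$ is essentially a moving average of the observed reward plus a nonnegative greedy gap**. Importance sampling ratios destroy this identity in off-policy TD, and local clocks destroy it too.

The identity has an immediate consequence in the setting of Antrobius and Zhang (2026). For a fixed behavior policy with stationary distribution $d>0$ on $\mathcal K$, the ODE at infinity (Borkar and Meyn, 2000) is

$$\dot q(k)=d(k)\big[(Pv)(k)-q(k)-j\big],\qquad v(s)\doteq\max_aq(s,a),\qquad j\doteq\eta e^\top q. \tag{4}$$

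**Theorem 3.1 (Stability at Infinity).** *In every communicating MDP, the origin is globally asymptotically stable for (4), for every $\eta>0$.*

*Proof.* Stationarity of $d$ gives

$$\frac{dj}{dt}=\eta\Big[-j+\sum_{s,a}d(s,a)\big(v(s)-q(s,a)\big)\Big]\ge-\eta j.$$

Hence $j(t)\ge-|j(0)|\exp(-\eta t)$. The right derivative of $\max q$ is at most $j^--(\min d)j^+$. So $\max q$ is bounded above and $e^\top q$ is bounded below, by multiples of $\|q(0)\|$. This proves Lyapunov stability and $\int|j|\,dt<\infty$. Since $j$ is Lipschitz in time, $j\to0$.

The right derivative of $\min q$ is at least $-|j|$, so $\min q$ converges to some $m$. On the invariant limit set, $j=0$ and $\min q=m$. There, an entry equal to $m$ has derivative zero, which forces all entries at its successor states to equal $m$. By communication, $q=me$, and $j=0$ gives $m=0$. ∎

Convergence is harder. Exploration can push $\hat J_t$ above $J^*$ by order $\epsilon_t$, whereas some pairs are visited at a frequency as low as $\epsilon_t^n$. A direct perturbation argument therefore fails. We instead compare each error with the flow through the entries that it affects.

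## 4 Convergence

**Theorem 4.1 (Convergence for Every $\eta$).** *Let Assumption 2.1 hold and fix any $\eta>0$. There is $\epsilon_*>0$, depending only on the MDP and $\eta$, with the following property. If Assumption 2.2 holds and $\epsilon_\infty\le\epsilon_*$, then from every initialization,*

$$Q_t\to Q^*\quad\text{and}\quad\hat J_t\to J^*\qquad\text{almost surely.}$$

*If $\epsilon_\infty=0$, the reward actually collected also satisfies $\frac1T\sum_{t<T}r(k_t)\to J^*$ almost surely.*

We first collect four tools. Call a sequence $\mathsf n_t$ *negligible* if $\sum_t\alpha_t\mathsf n_t$ converges. The symbol $\mathsf n_t$ may denote a different negligible sequence at each occurrence. The *weight* of a set of time steps is the sum of their learning rates.

**Lemma 4.2.** *Under Assumption 2.2, the following hold almost surely in a communicating MDP.*

*(a) A martingale difference bounded in absolute value by an $\mathcal F_t$-measurable $C_t$ is negligible on the event $C_t=O(1/\epsilon_t)$.*

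*(b) If $f_t:\mathcal S\to\mathbb R$ satisfies $\|f_t\|=O(1/\epsilon_t)$ and $\|f_{t+1}-f_t\|=O(\alpha_t/\epsilon_t)$, then $f_t(S_{t+1})-f_t(S_t)$ is negligible. The functions $f_t$ need not be adapted.*

*(c) The visits to each pair have infinite weight.*

*Proof.* For (a), the conditional variances are summable after weighting by $\alpha_t^2$.

For (b), write $\alpha_t[f_t(S_{t+1})-f_t(S_t)]$ as

$$\big[\alpha_{t+1}f_{t+1}(S_{t+1})-\alpha_tf_t(S_t)\big]+(\alpha_t-\alpha_{t+1})f_t(S_{t+1})+\alpha_{t+1}(f_t-f_{t+1})(S_{t+1}).$$

The first term telescopes, and $\alpha_tf_t\to0$. The other two are absolutely summable, because

$$\frac{\alpha_t-\alpha_{t+1}}{\epsilon_t}=\frac{\alpha_t}{\epsilon_t}-\frac{\alpha_{t+1}}{\epsilon_{t+1}}+o\Big(\frac{\alpha_t^2}{\epsilon_t}\Big).$$

For (c), a given pair is visited during $[in,(i+1)n)$ with conditional probability at least $(p_{\min}\epsilon_{(i+1)n}/|\mathcal A|)^n$. After weighting by $\alpha_{(i+1)n}$, these probabilities have infinite sum, while the martingale remainder converges. ∎

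**Lemma 4.3 (Barrier).** *Let $Y_{t+1}-Y_t\to0$, and let $c_t\ge0$ satisfy $\sum_t\alpha_tc_t=\infty$. Suppose that $Y_{t+1}-Y_t\ge\alpha_t(c_t+\mathsf n_t)$ for all large $t$ with $Y_t\le b$. Then $\liminf Y_t\ge b$.*

*Proof.* The sequence cannot stay at or below $b$ forever. Each late excursion below $b$ starts within $o(1)$ of $b$, and then loses at most $o(1)$ by the Cauchy criterion. ∎

For the analysis only, define averaged transitions $\hat p_t$. Start from $\hat p_0=p$, and at time $t$ update only the row of $k_t$:

$$\hat p_{t+1}(s'|k_t)=(1-\alpha_t)\hat p_t(s'|k_t)+\alpha_t\mathbb I\{S_{t+1}=s'\}.$$

Lemmas 4.2 and 4.3 give $\hat p_t\to p$.

A nonempty set $W$ of pairs, with set of states $U$, is a *web* if the graph on $U$ formed by the possible transitions of $W$ within $U$ is strongly connected. Single pairs and cores are webs. The next lemma says that a small loss at every update accumulates only through updates that lead to one chosen state.

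**Lemma 4.4 (Comparison).** *Almost surely, the following holds for all large $u$, every web $W$ with states $U$, and every root $s^*\in U$. Let $\lambda_t\ge0$ be nonincreasing and let $D_t\ge0$. Suppose that $z_u\ge\theta$ on $W$ and that, for $u\le t<u'$ and $k\in W$,*

$$z_{t+1}(k)\ge z_t(k)+\alpha_t\mathbb I\{k_t=k\}\big(T_t-z_t(k)\big). \tag{5}$$

*Suppose also that whenever $k_t\in W$, one of the following holds:*

*(i) $T_t\ge\theta-\lambda_t-D_t$;*

*(ii) $S_{t+1}\in U$, $T_t\ge z_t(k)-\lambda_t$ for every $k\in W$ at $S_{t+1}$, and $D_t\ge\bar h\lambda_t\mathbb I\{S_{t+1}=s^*\}$.*

*Then, on $W$ and for $u\le t\le u'$,*

$$z_t\ge\theta_t\doteq\theta-\bar h\lambda_u-\sum_{i=u}^{t-1}\alpha_iD_i.$$

*Proof.* For each $s\in U\setminus\{s^*\}$, choose a pair $k^s\in W$ at $s$ with a successor closer to $s^*$ in the graph. Let $h$ be twice the expected hitting time of $\{s^*\}\cup U^c$ under these choices. Put

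$$H_t(k)\doteq1+\sum_{s'}\hat p_t(s'|k)h(s')\le\bar h.$$

Since $H_t(k^s)\to h(s)-1$, eventually $H_t(k^s)\le h(s)$. There are finitely many webs and roots, so this holds for all of them after some time.

We show by induction that $z_t(k)\ge\theta_t+\lambda_t(\bar h-H_t(k))$ on $W$. This is true at time $u$. Given it at time $t$, both (i) and (ii) imply

$$T_t\ge\theta_t+\lambda_t\big(\bar h-1-h(S_{t+1})\big)-D_t .$$

Insert this in (5) and use $H_{t+1}(k_t)=(1-\alpha_t)H_t(k_t)+\alpha_t(1+h(S_{t+1}))$. Since $\lambda_{t+1}\le\lambda_t$, the claim follows at time $t+1$. ∎

**Lemma 4.5 (Growth Bound).** *For every communicating MDP and all $\eta,\kappa>0$, there is $\epsilon_1>0$ such that Assumption 2.2 and $\epsilon_\infty\le\epsilon_1$ imply $\limsup\epsilon_t\|Q_t\|\le\kappa$ almost surely.*

Appendix A proves this lemma. We now prove the theorem.

*Proof of Theorem 4.1.* Let $n_c$ be the number of cores. Let $\Delta_*$ be the smallest positive gap, or $1$ if there is none. Set

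$$\beta\doteq\frac1{16(1+\eta)(1+\bar h)},\qquad \kappa_0\doteq\frac{\beta^N}{16\,n_c(\bar h+3)(N+1/\eta)}.$$

Take $\epsilon_1$ from Lemma 4.5 with $\kappa=\kappa_0\Delta_*/4$. Choose $\epsilon_*\le\min\{\epsilon_1,1/4,\eta/2\}$ so that $2N\epsilon_*<\kappa_0$ and $\epsilon_*\operatorname{sp}(Q^*)<\kappa_0\Delta_*/2$.

Lemma 4.5 gives $\|Q_t\|=O(1/\epsilon_t)$ and $|\delta_t|=O(1/\epsilon_t)$. This justifies every use of Lemmas 4.2 and 4.3 below.

**Step 1: a floor for the errors.** Define

$$x_t\doteq Q_t-Q^*,\qquad j_t\doteq\hat J_t-J^*=\eta e^\top x_t,\qquad w_t(s)\doteq\max_a\big[x_t(s,a)-\Delta(s,a)\big].$$

Greedy actions attain the last maximum. With the martingale difference $\xi_t\doteq V^*(S_{t+1})-(PV^*)(k_t)$, equation (1) gives

$$\delta_t=-j_t+w_t(S_{t+1})-x_t(k_t)+\xi_t. \tag{6}$$

We have $w_t(S_t)-x_t(k_t)\le\operatorname{sp}(x_t)\mathbb I\{k_t\ne G_t\}$. So Lemma 4.2 yields $\delta_t\le-j_t+\epsilon_t\operatorname{sp}(x_t)+\mathsf n_t$. Applying Lemma 4.3 to $-j_t$ gives

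$$\limsup j_t\le\sigma\doteq\limsup\epsilon_t\operatorname{sp}(x_t)<\kappa_0\Delta_*. \tag{7}$$

Define a nondecreasing sequence $F_t$ with limit $F$ as follows.

- If $\min x_t$ is bounded below, let $F_t\equiv F\doteq\max\{0,-\liminf\min x_t\}$.
- Otherwise, let $F_t\doteq\max_{u\le t}(-\min x_u)$, so that $F=\infty$.

Put $z_t\doteq x_t+F_te$ and $y_t\doteq w_t+F_t$. Both are at least $-o(1)$, and $y_t(s)\ge z_t(s,a)$ for every tight pair $(s,a)$.

If $F<\infty$, then $\operatorname{sp}(x_t)\le e^\top z_t+o(1)=NF+j_t/\eta+o(1)$. Hence $\sigma\le\epsilon_\infty(NF+\sigma/\eta)$, which gives $\sigma\le2N\epsilon_*F$. In particular, $F=0$ implies $\limsup e^\top x_t\le0\le\liminf\min x_t$, and so $x_t\to0$.

It remains to rule out $F>0$. In that case

$$\liminf\min z_t=0. \tag{8}$$

Set

$$\rho\doteq\min\{F,\Delta_*\},\qquad\lambda\doteq\kappa_0\rho,\qquad c\doteq\frac{\beta^N\rho}{2(N+1/\eta)}.$$

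The two bounds on $\sigma$ give $\sigma<\lambda$. Note also that $n_c(\bar h+3)\lambda=c/8$ and $\lambda\le\beta^N\rho\min\{1,\eta\}$.

**Step 2: the cores cannot all be near the floor.** For $\mathcal L\subseteq\mathcal K$ with complement $\mathcal H$, define

$$Z_t(\mathcal L)\doteq\sum_{k\in\mathcal L}z_t(k)-\frac{j_t}\eta=|\mathcal L|F_t-\sum_{k\in\mathcal H}x_t(k).$$

We claim that if $\mathcal L$ contains a pair of every core, then

$$\liminf Z_t(\mathcal L)\ge\beta^{|\mathcal H|}\rho. \tag{9}$$

We use induction on $|\mathcal H|$. The case $\mathcal H=\emptyset$ is clear. Otherwise, put $\theta\doteq\beta^{|\mathcal H|-1}\rho$ and $b\doteq\beta\theta$. Consider a large $t$ with $Z_t(\mathcal L)\le b$. By (7), the bound $z_t\ge-o(1)$ and the induction hypothesis,

$$j_t\ge-2\eta b,\qquad z_t\le2b\ \text{ on }\mathcal L,\qquad z_t(k)=Z_t(\mathcal L\cup\{k\})-Z_t(\mathcal L)\ge\theta-2b\ \text{ on }\mathcal H.$$

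Let $\phi(a)\doteq(a-2b)^+$. Then $\phi(z_t)=0$ on $\mathcal L$ and $\phi(z_t)\ge\theta/2$ on $\mathcal H$. Also, $\operatorname{sp}(x_t)\ge\theta/2$.

Write $I_t\doteq\mathbb I\{k_t\in\mathcal H\}$ and $\Gamma_t\doteq\phi(z_t(k_t))-\phi(y_t(S_t))$. By (6), and by Lemma 4.2(b) with $f_t=\phi(y_t)$,

$$\begin{aligned}
\frac{Z_{t+1}(\mathcal L)-Z_t(\mathcal L)}{\alpha_t}
&\ge I_t\big[j_t+z_t(k_t)-y_t(S_{t+1})-\xi_t\big]\\
&\ge-2\eta bI_t+\Gamma_t+(1-I_t)\phi(y_t(S_{t+1}))+\mathsf n_t .
\end{aligned}\tag{10}$$

Let $\mathcal T$ be the set of tight pairs in $\mathcal H$, and let $U$ be the set of their states. Then $\phi(y_t)\ge\theta/2$ on $U$. To bound $\Gamma_t$, recall that $y_t(S_t)=z_t(G_t)-\Delta(G_t)$, and distinguish three cases.

- If $k_t=G_t$, then $\Gamma_t\ge0$. If moreover $k_t\in\mathcal H\setminus\mathcal T$, then $\Gamma_t\ge\min\{\Delta_*,\theta/2\}=\theta/2$.
- If $G_t\in\mathcal L$, then $\Gamma_t=\phi(z_t(k_t))\ge I_t\theta/2$.
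- In the remaining case, $\Gamma_t\ge-\operatorname{sp}(x_t)\ge\theta/2-2\operatorname{sp}(x_t)$.

Define

$$\Lambda_t\doteq\mathbb I\{k_t\in\mathcal H\setminus\mathcal T\}+\mathbb I\{k_t\in\mathcal L,\ S_{t+1}\in U\}.$$

The right side of (10) is therefore at least

$$-2\eta bI_t+\frac\theta2\Lambda_t-2\operatorname{sp}(x_t)\mathbb I\{G_t\in\mathcal H,\ k_t\ne G_t\}+\mathsf n_t. \tag{11}$$

For large $t$, we have $\epsilon_t\operatorname{sp}(x_t)\le b$ and $\mathbb I\{G_t\in\mathcal H\}\le2\,\mathbb E[I_t|\mathcal F_t]$. Two applications of Lemma 4.2(a) then give

$$2\operatorname{sp}(x_t)\mathbb I\{G_t\in\mathcal H,\ k_t\ne G_t\}\le4bI_t+\mathsf n_t. \tag{12}$$

Next, $\mathcal T$ contains no core. So every deterministic policy that uses $\mathcal T$ on $U$ leaves $U$ almost surely. Let $\tau$ be the maximal expected exit time over these policies. Then $0\le\tau\le\bar h$, $\tau=0$ off $U$, and

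$$\tau(s)\ge1+(P\tau)(s,a)\qquad\text{for }(s,a)\in\mathcal T.$$

This is the Bellman equation of a shortest path problem in which all policies terminate (Bertsekas and Tsitsiklis, 1991). It implies

$$\tau(S_{t+1})-\tau(S_t)\le-\mathbb I\{k_t\in\mathcal T\}+\bar h\Lambda_t+\mathsf n_t.$$

The left side is negligible. Hence

$$I_t\le(1+\bar h)\Lambda_t+\mathsf n_t. \tag{13}$$

Since $\theta/(2(1+\bar h))=8(1+\eta)b$, inequalities (12) and (13) show that (11) is at least $4bI_t+\mathsf n_t$. Lemmas 4.2(c) and 4.3 now prove (9).

Consequently, at every large time $t$,

$$\text{either }\ j_t\le-c,\quad\text{or }\ z_t\ge c\ \text{ on some core.} \tag{14}$$

Indeed, if both fail, then $\mathcal L=\{k:z_t(k)<c\}$ meets every core and $Z_t(\mathcal L)\le\beta^N\rho/2$. As there are finitely many sets $\mathcal L$, (9) excludes this for large $t$.

**Step 3: one fixed core stays above the floor.** Say that a family of cores *guards* $[u,u')$ at level $\ell$ if, at each time $t$ of this interval, either $j_t\le-c$ or $z_t\ge\ell$ on some member of the family. We claim the following for all large $u$ and all $\ell\le c/2$.

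> If $i\ge1$ cores guard $[u,u')$ at level $\ell$, and a core $W$ has $z_u\ge\ell$, then $z_t\ge\ell-i(\bar h+3)\lambda$ on $W$ throughout $[u,u']$.

First let $i=1$. Choose a root $s^*$ shared by $W$ and the guarding core. The vector

$$\tilde z_t(k)\doteq z_t(k)-\sum_{s'}\big(\hat p_t(s'|k)-p(s'|k)\big)V^*(s')=z_t(k)+o(1)$$

satisfies (5) with $T_t=y_t(S_{t+1})-j_t$. Apply Lemma 4.4 to $\tilde z$, with $\theta=\ell-\lambda$, $\lambda_t=\lambda$ and $D_t=0$. Condition (i) holds if $j_t\le-c$ or $S_{t+1}=s^*$. Otherwise (ii) holds, because a core is closed under transitions and $\sigma<\lambda$. We obtain $z_t\ge\ell-(\bar h+2)\lambda$ on $W$.

Now let $i>1$, and put $C\doteq(i-1)(\bar h+3)$. Fix a member $W_1$ of the family. Let $u_1$ be the first time in $[u,u']$ at which $z\ge\ell$ on $W_1$, or $u'$ if there is none. The other members guard $[u,u_1)$, so $z\ge\ell-C\lambda$ on $W$ up to time $u_1$.

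After $u_1$, each excursion of $\min_{W_1}z_t$ below $\ell$ starts above $\ell-\lambda$, because the steps tend to zero. The other members guard that excursion. So $z\ge\ell-(C+1)\lambda$ on $W_1$ throughout $[u_1,u']$. The case $i=1$ now bounds the total loss on $W$ by $(C+\bar h+3)\lambda$. This proves the claim.

By (14), the family of all cores guards every late interval at level $c/2$. If no core satisfies $z_t\ge c/2$ at arbitrarily late times, then eventually $j_t\le-c$. Equation (6) and Lemma 4.3 would then give $\liminf z_t(k)\ge c$ for every $k$, contradicting (8). So the claim applies to some core $W$, and $z_t\ge c/4$ on $W$ for all large $t$.

**Step 4: every entry leaves the floor.** Let $f(s)\doteq\min\{\liminf y_t(s),c/4\}$. The sequence $\mathbb I\{k_t=k\}[f(S_{t+1})-(Pf)(k)]$ is a linear combination of finitely many bounded martingale differences, so it is negligible. By (6), (7) and Lemma 4.3,

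$$\liminf z_t(k)\ge(Pf)(k)-\lambda\qquad\text{for all }k. \tag{15}$$

Extend $W$ to a tight policy $\pi$. By Assumption 2.1, $\pi$ reaches the states of $W$ from everywhere, in expected time at most $\bar h$. We have $f=c/4$ on these states, and (15) gives $f(s)\ge(Pf)(s,\pi(s))-\lambda$ at all states. Hence $f\ge c/4-\bar h\lambda$.

Using (15) once more, $\liminf z_t(k)\ge c/4-(\bar h+1)\lambda>0$ for all $k$. This contradicts (8). Therefore $x_t\to0$ and $j_t\to0$.

Finally, $G_t$ is eventually tight, and

$$r(k_t)=J^*-\Delta(k_t)+V^*(S_t)-V^*(S_{t+1})+\xi_t.$$

If $\epsilon_\infty=0$, the strong law for bounded martingale differences shows that the time averages of $\Delta(k_t)$ and $\xi_t$ tend to zero. The last assertion follows. ∎

## 5 Counterexamples

We now show that $\epsilon_*$ must depend on the MDP. Like the example of Antrobius and Zhang (2026), ours funnels many states through a slow bottleneck. Here, however, the update frequencies must be produced by the $\epsilon$-greedy agent itself.

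**Example 5.1 (Counterexample).** *Fix $\eta>0$ and a schedule satisfying Assumption 2.2, with $\epsilon_\infty>0$ and $\alpha_0<1/(1+\eta)$. There is a two-action MDP satisfying Assumption 2.1 such that, for Lebesgue-almost every $(Q_0,\hat J_0)$, the probability that $Q_t\to Q^*$ is zero.*

*Proof.* The states are $c,b,b',a_1,\dots,a_m$. Action $0$ has reward $0$, and action $1$ has reward $-1$. The transitions depend on a small $\nu>0$:

| State | Action 0 | Action 1 |
|---|---|---|
| $c$ | stay | to a uniform $a_i$ with probability $\nu$, else stay |
| $a_i$ | to $b$ | to $b$ |
| $b$ | to $b'$ with probability $1/m$, else stay | to $c$ |
| $b'$ | to $c$ | to $c$ |

The MDP is communicating, and every policy reaches $c$. So Assumption 2.1 holds. Moreover, $V^*$ is constant and only action $0$ is tight. For $x_t=Q_t-Q^*$ near zero, the update is therefore

$$x_{t+1}=(I+\alpha_tB_t)x_t,\qquad B_t\doteq e_{k_t}\big(e_{(S_{t+1},0)}-e_{k_t}-\eta e\big)^\top, \tag{16}$$

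where $e_k$ is a standard basis vector and action $1$ is taken with probability $\epsilon_t/2$.

Put $\mu_1\doteq\epsilon_\infty/2$, $\mu_0\doteq1-\mu_1$, $f\doteq\mu_1\nu/m$ and $\gamma\doteq\mu_0/(\mu_1+\mu_0/m)$. Up to normalization, the stationary distribution of the limiting behavior is

$$d(c)=1,\qquad d(a_i)=f,\qquad d(b)=mf\gamma/\mu_0,\qquad d(b')=f\gamma.$$

Let $\bar B$ be the stationary mean of $B_t$.

*An unstable eigenvalue.* Using the unnormalized $d$, we seek an eigenvalue $f\zeta$ with $\operatorname{Re}\zeta>0$, and an eigenvector with $x(c,0)=1$. Write $j=\eta e^\top x$ and $\ell(a)\doteq a/(\zeta+a)$. The row of $(c,0)$ gives $j=-f\zeta/\mu_0$. For $a\in\{0,1\}$, the other rows give

$$\begin{aligned}
x(b',a)&=\ell(\mu_a\gamma)(1-j), & x(b,0)&=\ell(\gamma)\big(x(b',0)-mj\big),\\
x(a_i,a)&=\ell(\mu_a)\big(x(b,0)-j\big), & x(b,1)&=\ell(m\gamma\mu_1/\mu_0)(1-j),
\end{aligned}$$

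$$x(c,1)=\frac{\mu_1}{f\zeta+\mu_1}\big(1-\nu+\nu x(a_1,0)-j\big).$$

These formulas define an eigenvector exactly when $e^\top x-j/\eta=0$. As $\nu\to0$, the left side converges locally uniformly on $\operatorname{Re}\zeta>0$ to

$$g_m(\zeta)=2+\ell(\mu_0\gamma)+\ell(\mu_1\gamma)+\ell(m\gamma\mu_1/\mu_0)+\big[1+m\ell(\mu_0)+m\ell(\mu_1)\big]\ell(\gamma)\ell(\mu_0\gamma).$$

As $m\to\infty$, the function $g_m(m^{1/3}\omega)$ converges locally uniformly to $3+\mu_0^3/(\mu_1^2\omega^3)$. This limit has a zero with argument $\pi/3$. By Hurwitz's theorem on zeros of analytic functions, we can choose $m$ large and then $\nu$ small so that $\bar B$ has an eigenvalue with positive real part.

*Nonconvergence.* Run (16) from a fixed time $u$ and state $s$, always taking action $1$ with probability $\epsilon_t/2$. The matrices $B_t$ then do not depend on $x_u$. Poisson's equation for the limiting chain and Lemma 4.2 give $B_t=\bar B+o(1)+E_t$, with $E_t$ negligible. Substituting $\tilde x_t\doteq(I+\sum_{i\ge t}\alpha_iE_i)x_t$ yields

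$$\tilde x_{t+1}=\tilde x_t+\alpha_t(\bar B+o(1))\tilde x_t.$$

Choose $\chi>0$ so that $\bar B-\chi I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve the Lyapunov equation separately on its stable and unstable subspaces. This gives a symmetric matrix $M$, positive on the unstable subspace, with

$$\bar B^\top M+M\bar B-2\chi M\succ0.$$

For large $t$, it follows that $\tilde x_{t+1}^\top M\tilde x_{t+1}\ge(1+2\chi\alpha_t)\tilde x_t^\top M\tilde x_t$. So some solution is unbounded.

Every factor in (16) is invertible, because $\alpha_t(1+\eta)<1$. Hence the vectors $x_u$ whose solutions tend to zero form, almost surely, a proper subspace. By Fubini's theorem, the vectors $x_u$ that do so with positive probability form a null set.

If the actual algorithm converges to $Q^*$, it follows (16) from some time $u$ onward. Along each finite trajectory, the map $(Q_0,\hat J_0)\mapsto x_u$ is piecewise affine, with finitely many pieces, each of full rank. Preimages of null sets are therefore null. A countable union over finite trajectories completes the proof. ∎

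Combining Theorem 4.1 with Example 5.1 gives the exact criterion.

**Theorem 5.2 (Exact Convergence Criterion).** *Fix any $\eta>0$ and a schedule that satisfies Assumption 2.2 for every $n$, with $\alpha_0<1/(1+\eta)$. Then $Q_t\to Q^*$ almost surely, from every initialization and on every MDP satisfying Assumption 2.1, if and only if $\epsilon_t\to0$.*

## 6 Related Work

The closest works are Blaser et al. (2026) and Antrobius and Zhang (2026). Both study linear policy evaluation under a fixed behavior policy. Blaser et al. prove on-policy convergence for every $\eta$ through the stationarity identity $e^\top D_\pi(I-P_\pi)=0$. Our use of (3) is a pathwise, nonlinear counterpart of that identity.

For control, Abounadi et al. (2001), Wan et al. (2021, 2024) and Yu et al. (2025) prove convergence with local clocks and balanced updates. The last two works allow weakly communicating models, which is more general than Assumption 2.1. Chen and Nanda (2025) obtain finite-time bounds with local clocks under a fixed behavior policy. None of these results covers a global clock or vanishing exploration. Theorem 4.1 is an average-reward counterpart of the greedy-in-the-limit theory of Singh et al. (2000).

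Several ideas in our proofs have earlier sources. Summing the lowest coordinates and balancing flows across a cut comes from consensus theory (Hendrickx and Tsitsiklis, 2013). Rescaling by a running maximum follows the boundedness argument of Tsitsiklis (1994). Meyn (2024) showed that the exploration policy can stabilize discounted linear Q-learning, although that result gives boundedness and not convergence.

## 7 Conclusion

A global clock is safe for differential Q-learning at every $\eta>0$, provided exploration vanishes slowly and optimal policies are unichain. No positive limiting exploration rate has the same guarantee. Local clocks and balanced updates can thus both be removed without changing the update rule.

Two questions remain open. First, we do not treat MDPs with two disjoint optimal recurrent classes. An arbitrarily small random perturbation of the rewards removes such ties almost surely, but the unperturbed case needs a replacement for Step 3. Second, our analysis is asymptotic, and the threshold $\epsilon_*$ that it produces is very small. Its true order and the rate of convergence are unknown.

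## Appendix A: Proof of the Growth Bound

Call an adapted nondecreasing sequence $L_t$ an *envelope* if

$$\epsilon_tL_t\ge\kappa,\qquad L_{t+1}/L_t=1+O(\alpha_t),\qquad \|Q_t\|\le L_t\ \text{ eventually}.$$

We will show that, for small enough $\epsilon_1$,

$$\limsup\|Q_t\|/L_t\le1/2 \tag{17}$$

almost surely on the event that a given sequence $L_t$ is an envelope.

This implies Lemma 4.5. Let $M_t\doteq\max_{u\le t}\|Q_u\|$, and apply (17) to the envelope $\max\{\kappa/\epsilon_t,M_t\}$. Every late record value of $\|Q_t\|$ is then at most $\kappa/\epsilon_t$. Hence $M_t\le\max\{M_{t_0},\kappa/\epsilon_t\}$ for some $t_0$. This suffices if $\epsilon_\infty=0$.

If $\epsilon_\infty>0$, the iterates are bounded. Suppose that $\limsup\|Q_t\|>\kappa/\epsilon_\infty$. Then a rational constant strictly between this limit superior and its double is an envelope that violates (17).

We now prove (17). Below, $o(1)$ terms on an interval starting at $u$ vanish as $u\to\infty$, uniformly in the right endpoint. We impose finitely many smallness conditions on $\epsilon_1$, each depending only on the MDP, $\eta$ and $\kappa$.

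**Step 1: the reward-rate estimate is small.** Let $Y_t\doteq\hat J_t/(\epsilon_tL_t)$. Eventually $0\le\mathbb E[g_t|\mathcal F_t]\le2\epsilon_tL_t$. By (3), and Lemma 4.2 with $f_t=V_t/(\epsilon_tL_t)$,

$$Y_{t+1}-Y_t=(c_t-1)Y_t+\eta\alpha_t(-Y_t+U_t+\mathsf n_t),\qquad |U_t|\le2+\|r\|/\kappa,$$

where $c_t\doteq\epsilon_tL_t/(\epsilon_{t+1}L_{t+1})$. We have $c_t=1+O(\alpha_t)$ and $c_t\le1+o(\alpha_t)$. Lemma 4.3, applied to $Y_t$ and to $-Y_t$, gives $\limsup|Y_t|\le2+\|r\|/\kappa$. So eventually

$$|\hat J_t|+\|r\|\le K\epsilon_tL_t,\qquad K\doteq3+2\|r\|/\kappa. \tag{18}$$

**Step 2: reduction to a floor.** Let $q_t\doteq Q_t/L_t$. By (18), $|e^\top q_t|\le K\epsilon_t/\eta$. For small $\epsilon_1$, it therefore suffices to prove

$$m\doteq\liminf\min q_t>-\frac1{4N}.$$

Suppose this fails. Put $z_t\doteq\min\{q_t,0\}-m$ entrywise, and $y_t(s)\doteq\max_az_t(s,a)$. For large $t$,

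$$-o(1)\le z_t\le1,\qquad\max z_t\ge\frac1{8N},\qquad\liminf\min z_t=0. \tag{19}$$

Increasing $L_t$ can only increase the negative entries of $q_t$. Hence (18) shows that $z_t$ satisfies (5) for all pairs, with

$$T_t=y_t(S_{t+1})-\lambda_t,\qquad\lambda_t\doteq K\epsilon_t.$$

**Step 3: a high web grows before it falls.** We prove the following claim.

> For each $\theta\in(0,1]$ there is $\theta'\in(0,\theta/2]$ with this property, for small $\epsilon_1$ and large $u$. Let $W$ be a web with states $U\ne\mathcal S$, and let $z_u\ge\theta$ on $W$. Then there are $u'>u$ and a web $W'\supset W$ with more states, such that $z_t\ge\theta'$ on $W$ throughout $[u,u']$, and $z_{u'}\ge\theta'$ on $W'$.

By communication, some $s^*\in U$ has an action that can leave $U$. Let $X_t\doteq\mathbb I\{S_t\in U,\ S_{t+1}\notin U\}$. Exploration at $s^*$ and Lemma 4.2 give

$$\epsilon_t\mathbb I\{S_{t+1}=s^*\}\le\frac{|\mathcal A|}{p_{\min}}X_t+\mathsf n_t.$$

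Apply Lemma 4.4 with $D_t=\bar h\lambda_t\mathbb I\{S_{t+1}=s^*\}+2X_t$. With $C\doteq2+K\bar h|\mathcal A|/p_{\min}$, it yields

$$z_t\ge\theta-\bar h\lambda_u-C\sum_{i=u}^{t-1}\alpha_iX_i-o(1)\qquad\text{on }W.$$

Let $\varsigma\doteq\theta/(8nC)$. The steps leaving $U$ have infinite weight. So we can form $n$ consecutive windows, starting at $u$, in each of which these steps have weight in $[\varsigma,2\varsigma]$. Until the last window ends, $z_t\ge\gamma_0\doteq\theta/2$ on $W$.

We also need a rule for raising entries. Suppose that $y_t(s')\ge\gamma$ from a time $t_1\ge u$ onward, and that $p(s'|k)>0$. Let $\iota=o(1)$ satisfy $z_t\ge-\iota$ for $t\ge u$. By (5), the quantity

$$d_t\doteq z_t(k)-\gamma\hat p_t(s'|k)+\iota+\lambda_u$$

satisfies $d_{t+1}\ge(1-\alpha_t\mathbb I\{k_t=k\})d_t$ and $d_{t_1}\ge-\gamma\hat p_{t_1}(s'|k)$. Once the visits to $k$ since $t_1$ have weight at least $\varsigma/(3N)$, it follows that

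$$z_t(k)\ge\big(1-\exp(-\varsigma/(3N))\big)p_{\min}\gamma-\lambda_u-o(1). \tag{20}$$

This remains true for as long as $y_t(s')\ge\gamma$. Define

$$\gamma_{i+1}\doteq\tfrac12\big(1-\exp(-\varsigma/(3N))\big)p_{\min}\gamma_i,\qquad\theta'\doteq\gamma_n.$$

We construct sets $U_0=U\subset U_1\subset\cdots$. Each added state has a designated pair with a possible successor in the preceding set. After window $i$, and until the last window ends, $W$ and all designated pairs have $z_t\ge\gamma_i$. In window $i+1$, one of two cases occurs.

- **Steps from $U$ to $U_i\setminus U$ have weight at least $\varsigma/2$.** Then some pair at a state of $U$, with a successor in $U_i\setminus U$, is visited with weight at least $\varsigma/(2N)$. By (20), it reaches level $\gamma_{i+1}$. Add to $W$ this pair and the designated pairs on a path from that successor back to $U$. The result is the required web $W'$.
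- **Steps from $U$ to the complement of $U_i$ have weight at least $\varsigma/2$.** By Lemma 4.2(b) for the indicator of $U_i$, the steps entering $U_i$ have weight at least $\varsigma/3$. So some pair outside $U_i$, with a successor in $U_i$, is visited with weight at least $\varsigma/(3N)$. By (20), it reaches level $\gamma_{i+1}$. Designate this pair, and add its state to obtain $U_{i+1}$.

The second case can occur at most $n-1$ times. Hence the first case occurs, which proves the claim.

**Step 4: the floor rises.** We show that $\liminf\min y_t\ge c'/2$ for a constant $c'>0$ that depends only on the MDP and $\kappa$. For $n=1$, this follows from (19), so assume $n\ge2$.

At any late time, start from a single pair with $z\ge1/(8N)$, and apply Step 3 at most $n-1$ times. We reach a web that contains every state and on which $z\ge c'$. The starting pair stays at or above $c'$ in the meantime.

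Repeating this procedure gives times $u_1<u_2<\cdots$ with two properties:

- At $u_i$, some web containing every state has $z\ge c'$.
- Throughout $[u_i,u_{i+1}]$, some fixed state $s^*$ has $y_t(s^*)\ge c'$.

Apply Lemma 4.4 to this web and this root, with $D_t=0$. It gives $\min y_t\ge c'-\bar h\lambda_{u_i}\ge c'/2$ throughout $[u_i,u_{i+1}]$.

Finally, (5) and Lemma 4.3 give $\liminf z_t(k)\ge c'/2-K\epsilon_\infty>0$ for every pair $k$. This contradicts (19), and so proves (17) and Lemma 4.5. ∎
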